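# A Short Regret Analysis for Nonstationary Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic linear Markov decision processes (MDPs) whose rewards and transitions drift within a variation budget $B$. Zhou, Chen, Varshney and Jagmohan showed that `LSVI-UCB-Restart` has dynamic regret $\tilde O(B^{1/3}d^{4/3}H^{4/3}T^{2/3})$ when local variations are known, and $\tilde O(B^{1/4}d^{5/4}H^{5/4}T^{3/4})$ when they are not. We first prove one inequality that implies both bounds. It rests on two short lemmas, and its only probabilistic tools are the Azuma–Hoeffding and Markov inequalities. The idea is to analyze only those episodes in which the bonus covers the drift, and to count the others. With a different epoch size, the same argument improves the second bound to $\tilde O(B^{1/4}d^{7/8}HT^{3/4})$. Finally, we recover the guarantee for the parameter-free algorithm `Ada-LSVI-UCB-Restart`.

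## 1 Introduction

A reinforcement learning (RL) agent in a large, changing environment has to generalize across states and discard outdated experience. Zhou et al. (2022) achieve both by periodically restarting the `LSVI-UCB` algorithm of Jin et al. (2020). Their main result bounds the dynamic regret of this method in terms of the number of steps $T$, the episode length $H$, the feature dimension $d$ and the total variation $B$.

However, the analysis is much longer than the algorithm. It passes through twelve lemmas, among them an imported uniform self-normalized inequality and an imported covering-number bound. The regret argument is then carried out twice. Known local variations give exact optimism, while unknown local variations give approximate optimism, whose errors must be tracked through the Bellman recursion. Is approximate optimism needed at all? Is a concentration inequality for vector-valued martingales needed? We show that both can be dropped.

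Our contributions are the following.

- We prove one regret inequality for every sufficiently large bonus schedule (Theorem 1). Its proof, in Appendix A.1, quotes no result about bandits or RL.
- We deduce the upper bounds of Zhou et al. (2022, Theorems 3–6 and Corollaries 1–2), for their algorithm and their parameters.
- For unknown local variations, our drift term is smaller than theirs by a factor $d^{3/2}H$. This gives the improved rate $\tilde O(B^{1/4}d^{7/8}HT^{3/4})$.
- We deduce their parameter-free bound (their Theorem 7). Here we quote, as they do, the standard guarantee for `EXP3-P`.

Their minimax lower bounds are separate results, which we do not revisit.

### 1.1 Related Works

**Nonstationary bandits.** Restarting under a variation budget goes back to Besbes et al. (2014), and tuning the window by a second bandit algorithm to Cheung et al. (2019). For linear bandits, Zhao et al. (2021) analyze restarts. J. Wang et al. (2026) simplify the analysis of weighted estimators and extend it to mixture MDPs. Both papers carry the drift as an additive bias. Hu et al. (2026) treat drift as misspecification and obtain $T^{2/3}$ rates with other base algorithms.

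**RL with function approximation.** From Jin et al. (2020) we keep the optimism argument and the description of value estimates by a vector and a matrix. Three other ingredients are also known.

- Discretizing a test direction is a classical way to bound least-squares errors (Lattimore & Szepesvári, 2020, Chapter 20). Russo & Van Roy (2013) and R. Wang et al. (2020) combine scalar martingale bounds with a net for general function classes.
- Our Cauchy–Schwarz estimate of the drift is the projection bound that Zanette et al. (2020) use for misspecification.
- The determinant calculation is the elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

**Nonstationary RL.** The closest analyses are those of Zhou et al. (2022), Touati & Vincent (2020) and Wei & Luo (2021). Touati and Vincent obtain the rate $B^{1/4}d^{5/4}H^{5/4}T^{3/4}$ with exponential weights. Wei and Luo obtain a $T^{2/3}$ rate without prior knowledge, using a more elaborate algorithm. They need guarantees for the base learner only while the variation over $t$ episodes is of order $t^{-1/2}$, and our threshold has the same scale. All three analyses allow an additive drift error in optimism, whereas ours has none. For abrupt changes, it is standard to write off the periods that contain a change (Jaksch et al., 2010; Garivier & Moulines, 2011). We apply that accounting to gradual drift, using the spare room in the bonus to absorb the drift in all other periods.

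Section 2 sets up the problem. Sections 3 and 4 treat the two algorithms, and Section 5 concludes. Complete proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\|u\|_\Lambda=\sqrt{u^\top\Lambda u}$. The map $\mathrm{clip}$ projects a real number onto $[0,H]$. The symbol $\tilde O$ hides absolute constants and powers of $\log(2dT/p)$, where $p\in(0,1)$ is the confidence parameter.

## 2 Preliminaries

There are $K$ episodes of $H$ steps each, and $T=KH$. Step $h$ of episode $k$ has reward function $r_h^k:\mathcal S\times\mathcal A\to[0,1]$ and transition kernel $\mathbb P_h^k$, both fixed in advance. An adversary picks each initial state $s_1^k$, possibly at random and depending on the past. As usual, maxima over actions are assumed to be attained measurably.

Put $\mathbb T_h^kV=r_h^k+\mathbb P_h^kV$. The value functions of episode $k$ vanish at step $H+1$ and satisfy
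$$V^\pi_{h,k}(s)=(\mathbb T_h^kV^\pi_{h+1,k})(s,\pi_h(s)),\qquad V^*_{h,k}(s)=\max_a\,(\mathbb T_h^kV^*_{h+1,k})(s,a).$$
If the agent plays the policy $\pi^k$ in episode $k$, its dynamic regret is
$$\text{Dyn-Reg}=\sum_{k=1}^K\big[V^*_{1,k}(s_1^k)-V^{\pi^k}_{1,k}(s_1^k)\big].$$
Each summand is at most $H$.

### 2.1 Linear Markov Decision Process

For an $\mathbb R^d$-valued measure $\nu$ on $\mathcal S$, we use the total variation norm $\|\nu\|=\sup_{f:\mathcal S\to[0,1]}\|\int f\,d\nu\|_2$.

**Definition 1** (Linear MDP). The MDP is *linear* with known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if
$$r_h^k(s,a)=\langle\phi(s,a),\theta_{h,k}\rangle,\qquad \mathbb P_h^k(\cdot\mid s,a)=\langle\phi(s,a),\mu_{h,k}(\cdot)\rangle,$$
where $\|\phi(s,a)\|_2\le1$ and $\|\theta_{h,k}\|_2,\|\mu_{h,k}\|\le\sqrt d$.

If $d=1$, then $\phi$ is constant because kernels have mass one, and the regret is zero. So we assume $d\ge2$.

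The *local variations* of an interval $\mathcal E$ of episodes are
$$B_{\theta,\mathcal E}=\sum_{k\in\mathcal E\setminus\{1\}}\sum_{h=1}^H\|\theta_{h,k}-\theta_{h,k-1}\|_2,\qquad B_{\mu,\mathcal E}=\sum_{k\in\mathcal E\setminus\{1\}}\sum_{h=1}^H\|\mu_{h,k}-\mu_{h,k-1}\|.$$
For $\mathcal E=[K]$ we write $B_\theta$ and $B_\mu$, and we set $B=B_\theta+B_\mu$. Let $D_{\mathcal E}=B_{\theta,\mathcal E}+HB_{\mu,\mathcal E}$. Over any partition of $[K]$ into intervals, the $D_{\mathcal E}$ sum to $B_\theta+HB_\mu\le HB$.

We use two immediate consequences of these definitions. For $V:\mathcal S\to[0,H]$ and $k,l\in\mathcal E$, the vector $\bar w=\theta_{h,k}+\int V\,d\mu_{h,k}$ satisfies
$$\mathbb T_h^kV=\langle\phi,\bar w\rangle,\qquad \|\bar w\|_2\le2H\sqrt d,\tag{1}$$
and telescoping over episodes gives
$$\|\mathbb T_h^lV-\mathbb T_h^kV\|_\infty\le D_{\mathcal E}.\tag{2}$$

**Remark 1.** Zhou et al. (2022) write $\|\mu(\mathcal S)\|_2$ for the norm of a measure, and they use (1) and (2) in proving their Lemma 2. Their norm has to be read as a total variation norm. With the entrywise Euclidean norm, no algorithm could satisfy their bounds.

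To see this, take $H=2$ and one-hot features in $\mathbb R^4$. From the initial state, one action leads uniformly to $m$ states of reward 1, and the other leads uniformly to $m$ states of reward 0. A fresh coin decides in each episode which action is which. Every learner has expected regret $K/2$, yet the entrywise variation is at most $2K/\sqrt m$, and $m$ is arbitrary.

## 3 `LSVI-UCB-Restart` Algorithm

We recall the algorithm, state one regret inequality for it, and then specialize that inequality to known and unknown local variations. The proofs are in Appendix A.

### 3.1 Algorithm Description

Given an epoch size $W=nH\le T$, the algorithm splits $[K]$ into intervals of $n$ episodes, called *epochs*. The last epoch may be shorter. We allow any fixed partition into intervals of at most $n$ episodes. Throughout, $\mathcal E$ denotes the epoch that contains episode $k$, and $\tau$ denotes its first episode. We write $\phi_h^l=\phi(s_h^l,a_h^l)$.

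> **Algorithm 1** (`LSVI-UCB-Restart`; Zhou et al., 2022). In episode $k$, set $V_{H+1}^k=0$ and compute, for $h=H,\dots,1$,
> $$\Lambda_h^k=I+\sum_{l=\tau}^{k-1}\phi_h^l(\phi_h^l)^\top,\qquad w_h^k=(\Lambda_h^k)^{-1}\sum_{l=\tau}^{k-1}\phi_h^l\big[r_h^l(s_h^l,a_h^l)+V_{h+1}^k(s_{h+1}^l)\big],$$
> $$b_h^k=\|\phi\|_{(\Lambda_h^k)^{-1}},\qquad Q_h^k=\min\{\langle\phi,w_h^k\rangle+\beta_kb_h^k,\ H\},\qquad V_h^k=\max_aQ_h^k(\cdot,a).$$
> Then play the policy $\pi^k$ that is greedy for $Q^k$.

The regression target is $V_{h+1}^k$, as in Jin et al. (2020) and in the proofs of Zhou et al. (2022). The pseudocode of the latter prints the index $k-1$.

### 3.2 Regret Analysis

Let $\iota=\log(2dW/p)$, so that $\iota>1$. We assume only that the bonus coefficients are nonrandom and satisfy
$$\beta_k\ge200\,dH\sqrt\iota.\tag{3}$$
Let $\mathcal V_k$ consist of the functions
$$f_{v,A}(s)=\mathrm{clip}\Big(\beta_k\max_a\big\{\langle v,\phi(s,a)\rangle+\|A\phi(s,a)\|_2\big\}\Big),\qquad v\in[-2,2]^d,\quad A\in[-2,2]^{d\times d}.$$
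Because $\beta_k$ is factored out, the parameters lie in the same cube however large the bonus is. The first lemma bounds the transition noise along a direction $u$,
$$Z_h^k(u,f)=\sum_{l=\tau}^{k-1}\langle u,\phi_h^l\rangle\big[f(s_{h+1}^l)-(\mathbb P_h^lf)(s_h^l,a_h^l)\big].$$

**Lemma 1.** *Let $G_k$ be the event that $Z_h^k(u,f)\le\beta_k/8$ for all $h\in[H]$, all $f\in\mathcal V_k$ and all $u$ with $\|u\|_{\Lambda_h^k}\le1$. Then $G_k$ fails with probability at most $p/(2W)$.*

*Proof sketch.* Round $(u,v,A)$ to a grid, and apply the Azuma–Hoeffding inequality at each grid point. ∎

The noise thus takes up one eighth of the bonus, and regularization will take another eighth. The rest is available for drift. We call episode $k$ *stale* if
$$D_{\mathcal E}\sqrt{k-\tau}>\tfrac34\beta_k.$$
Let $U_h^k$ be the expected sum of $b_h^k,\dots,b_H^k$ along $\pi^k$. That is, $U_{H+1}^k=0$ and $U_h^k(s)=(b_h^k+\mathbb P_h^kU_{h+1}^k)(s,\pi_h^k(s))$.

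**Lemma 2.** *If $G_k$ holds and episode $k$ is not stale, then for every $h\in[H+1]$,*
$$V_h^k\in\mathcal V_k\qquad\text{and}\qquad V^*_{h,k}\le V_h^k\le V^{\pi^k}_{h,k}+2\beta_kU_h^k.$$

*Proof sketch.* We use backward induction. Testing the normal equations against $u$ shows that the regression error is at most $\beta_k$. This one estimate gives both inequalities, and it also places $w_h^k/\beta_k$ in the cube for the next step. ∎

Charging $H$ for each episode that Lemma 2 does not cover gives our main inequality.

**Theorem 1.** *Under (3), with probability at least $1-p$,*
$$\text{Dyn-Reg}\le6H\sqrt{d\iota}\,\sum_{\mathcal E}\Big(\sum_{k\in\mathcal E}\beta_k^2\Big)^{1/2}+H\cdot\#\{\text{stale episodes}\}.$$

No data pass between epochs, so the theorem also applies to any fixed stretch of consecutive epochs. From now on, $\beta=cdH\sqrt{\log(2dW/p)}$ for an absolute constant $c\ge200$. Everything also holds with $T$ in place of $W$ inside this logarithm.

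#### 3.2.1 Known Local Variations

A learner who knows $D_{\mathcal E}$ can widen the bonus so that no episode is stale.

**Theorem 2.** *Let $\beta_k=\beta+D_{\mathcal E}\sqrt{d(k-\tau)}$. With probability at least $1-p$, the dynamic regret over $N$ given consecutive epochs is*
$$\tilde O\Big(N\sqrt{d^3H^3W}+dW\sum_{\mathcal E}D_{\mathcal E}\Big).$$
*With restarts every $W$ steps, the total dynamic regret is therefore $\tilde O(d^{3/2}H^{3/2}TW^{-1/2}+B_\theta dW+B_\mu dHW)$.*

**Corollary 1.** *With these bonuses and $W=\lceil B^{-2/3}T^{2/3}d^{1/3}H^{-2/3}\rceil H$, the dynamic regret is $\tilde O(B^{1/3}d^{4/3}H^{4/3}T^{2/3})$ with probability at least $1-p$.*

These statements are Theorem 3 (the case $N=1$), Theorem 4 and Corollary 1 of Zhou et al. (2022).

#### 3.2.2 Unknown Local Variations

With a constant bonus, an epoch can contain a stale episode only if $D_{\mathcal E}>3\beta/(4\sqrt n)$. The variation budget limits the number of such epochs.

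**Theorem 3.** *Let $\beta_k=\beta$. With probability at least $1-p$, the dynamic regret over $N$ given consecutive epochs is at most*
$$\tilde O\big(N\sqrt{d^3H^3W}\big)+\frac{W^{3/2}}{dH^{3/2}}\sum_{\mathcal E}D_{\mathcal E}.$$
*With restarts every $W$ steps, the total dynamic regret is therefore $\tilde O\big(d^{3/2}H^{3/2}TW^{-1/2}+(B_\theta+HB_\mu)\,d^{-1}H^{-3/2}W^{3/2}\big)$.*

**Corollary 2.** *Let $\beta_k=\beta$. Each of the following holds with probability at least $1-p$.*

*(a) For $W=\lceil B^{-1/2}T^{1/2}d^{1/2}H^{-1/2}\rceil H$, the dynamic regret is $\tilde O(B^{1/4}d^{5/4}H^{5/4}T^{3/4})$.*

*(b) For $W=\lceil B^{-1/2}T^{1/2}d^{5/4}\rceil H$, the dynamic regret is $\tilde O(B^{1/4}d^{7/8}HT^{3/4})$.*

Theorem 3 implies Theorems 5 and 6 of Zhou et al. (2022), in which $D_{\mathcal E}$ has the larger coefficient $d^{1/2}H^{-1/2}W^{3/2}$. Part (a) is their Corollary 2. To our knowledge, part (b) is new for this algorithm.

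**Remark 2.** The condition $W\le T$ is implicit in the original corollaries, whose bounds vanish as $B\to0$. If a prescribed epoch size exceeds $T$, we take $W=T$. Our corollaries then hold with the stationary term $\tilde O(\sqrt{d^3H^3T})$ added.

**Remark 3.** The table shows what becomes of each part of the original proof.

| Zhou et al. (2022) | This paper |
|---|---|
| Uniform self-normalized inequality and covering numbers (Lemmas 1, 7, 8) | Scalar Azuma–Hoeffding on one grid |
| Five-term error decomposition for every policy, with weight and trace bounds (Lemmas 2, 12, 13) | The three-term identity (4) |
| Optimism and regret recursion (Lemmas 3, 9) | One induction, which also bounds the weights |
| Approximate versions of the error bound, optimism and recursion (Lemmas 4, 10, 11), and a second regret summation | Removed; stale episodes are counted |
| Elliptical potential (Lemma 14) | Kept, and proved in (5) |

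## 4 `Ada-LSVI-UCB-Restart`: a Parameter-free Algorithm

When $B$ is unknown, Zhou et al. (2022) learn the epoch size by the method of Cheung et al. (2019). Their reduction applies to Theorem 3 as well.

### 4.1 Algorithm Description

Split the episodes into $L=\lceil K/M\rceil$ blocks of length $M=\lceil5\sqrt{dK}\rceil$, where the last block may be shorter. Let $J$ consist of $M$ and the powers $1,2,4,\dots$ below it, and let $\Delta=|J|$. Set
$$\lambda=\sqrt{\frac{\log\Delta}{L\Delta}},\qquad\alpha=0.95\lambda,\qquad\gamma=\min\{1,\,1.05\Delta\lambda\}.$$

> **Algorithm 2** (`Ada-LSVI-UCB-Restart`; Zhou et al., 2022). Start with scores $S_j=0$ for $j\in J$. In each block:
> 1. Draw $n\in J$ from the distribution $P_j=(1-\gamma)e^{\alpha S_j}/\sum_{i\in J}e^{\alpha S_i}+\gamma/\Delta$.
> 2. Run a fresh copy of Algorithm 1 with epochs of $n$ episodes and $\beta_k=cdH\sqrt{\log(2dT/p)}$. Let $R$ be its total reward.
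> 3. Add $\big(\lambda+\mathbf 1\{j=n\}R/(MH)\big)/P_j$ to each $S_j$.

Steps 1 and 3 are `EXP3-P` (Auer et al., 2002) with the tuning of Bubeck & Cesa-Bianchi (2012). Zhou et al. (2022) invoke the guarantee for this tuning, although their display omits the factor $\Delta$ in $\gamma$.

### 4.2 Regret Analysis

The reduction compares different epoch sizes on the same initial states. We therefore make explicit a convention that the original argument also needs: the initial states of a block may depend on all earlier blocks, but they are chosen before that block's draw.

**Theorem 4.** *With probability at least $1-4p$, Algorithm 2 has dynamic regret $\tilde O((1+B)^{1/4}d^{5/4}H^{5/4}T^{3/4})$.*

*Proof sketch.* Some element of $J$ is within a factor two of the epoch length in Corollary 2(a), with $1+B$ in place of $B$. Theorem 3 bounds the regret of always using that element, and `EXP3-P` earns almost as much. See Appendix B. ∎

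This is Theorem 7 of Zhou et al. (2022), in the form with $1+B$ that their proof reaches. Taking $p=1/T$ gives the same bound in expectation.

## 5 Conclusion and Future Work

Both regret bounds for `LSVI-UCB-Restart` follow from one trade-off between the size of the bonus and the number of episodes whose drift it fails to cover. Knowing the local variations lets the learner make that number zero. Without this knowledge, the variation budget still bounds it. It would be interesting to see whether the same count shortens the analysis of weighted estimators, or of algorithms with variance-dependent bonuses.

## A Proofs in Section 3

### A.1 The Main Inequality

**Proof of Lemma 1.** Fix $h$, and suppose that $Z_h^k(u,f)>\beta_k/8$ for some $f=f_{v,A}\in\mathcal V_k$ and some $u$ with $\|u\|_{\Lambda_h^k}\le1$. Write $Z_h^k(u,f)=\sum_lx_l\xi_l$, where
$$x_l=\langle u,\phi_h^l\rangle,\qquad \xi_l=f(s_{h+1}^l)-(\mathbb P_h^lf)(s_h^l,a_h^l).$$
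The sum has fewer than $n$ terms, and the condition on $u$ says that $\|u\|_2^2+\sum_lx_l^2\le1$.

Let $\epsilon=1/(48n)$. Round every entry of $(u,v,A)$ to the nearest multiple of $\epsilon/d$, and mark the resulting quantities with primes. All entries stay in $[-2,2]$, and each of $u$, $v$ and $A$ moves by at most $\epsilon/2$ in Euclidean (Frobenius) norm. Hence $|x_l-x_l'|\le\epsilon$ and $\|f-f'\|_\infty\le\beta_k\epsilon$. Since $|x_l|\le1$ and $|\xi_l'|\le H\le\beta_k$,
$$|x_l\xi_l-x_l'\xi_l'|\le|x_l|\,|\xi_l-\xi_l'|+|x_l-x_l'|\,|\xi_l'|\le3\beta_k\epsilon=\frac{\beta_k}{16n}.$$
So the grid point $(u',v',A')$ satisfies
$$\sum_lx_l'\xi_l'\ge\frac{\beta_k}{16},\qquad\sum_l(x_l')^2\le(1+\epsilon\sqrt n)^2\le2.$$

Now fix a grid point. Given the history up to $(s_h^l,a_h^l)$, the coefficient $x_l'$ is determined and $\xi_l'$ has mean zero. By the Azuma–Hoeffding inequality (Lemma 3) and (3), the last display has probability at most
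$$\exp\big(-\beta_k^2/(1024H^2)\big)\le e^{-39d^2\iota}.$$
The number of grid points is $(192dn+1)^{d^2+2d}\le e^{16d^2\iota}$, because $192dn+1\le(2dW)^8$ and $d\ge2$. There are $H\le e^\iota$ values of $h$. By the union bound, $G_k$ fails with probability at most $e^{-\iota}\le p/(2W)$. ∎

**Proof of Lemma 2.** For $h=H+1$ all the functions vanish, and $0=f_{0,0}\in\mathcal V_k$. Assume the claim for $h+1$, and abbreviate $V=V_{h+1}^k$, $\Lambda=\Lambda_h^k$ and $w=w_h^k$. Since $V\in\mathcal V_k$ takes values in $[0,H]$, (1) and (3) give $\mathbb T_h^kV=\langle\phi,\bar w\rangle$ with $\|\bar w\|_2\le\beta_k/8$. By the definitions of $w$ and $\Lambda$,
$$\Lambda w=\sum_l\phi_h^l\big[r_h^l(s_h^l,a_h^l)+V(s_{h+1}^l)\big],\qquad \Lambda\bar w=\bar w+\sum_l\phi_h^l\,(\mathbb T_h^kV)(s_h^l,a_h^l).$$
Subtract, and take the inner product with any $u$ such that $\|u\|_\Lambda\le1$:
$$u^\top\Lambda(w-\bar w)=Z_h^k(u,V)+\sum_{l=\tau}^{k-1}\langle u,\phi_h^l\rangle\,(\mathbb T_h^lV-\mathbb T_h^kV)(s_h^l,a_h^l)-\langle u,\bar w\rangle.\tag{4}$$
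The first term is at most $\beta_k/8$ on $G_k$. By (2), Cauchy–Schwarz and $\sum_l\langle u,\phi_h^l\rangle^2\le1$, the second is at most $D_{\mathcal E}\sqrt{k-\tau}\le3\beta_k/4$. The third is at most $\beta_k/8$, since $\|u\|_2\le1$. Maximizing over $u$ gives
$$\|w-\bar w\|_\Lambda\le\beta_k.$$

It follows that $|\langle\phi,w\rangle-\mathbb T_h^kV|\le\beta_kb_h^k$ everywhere. Together with the induction hypothesis and $\mathbb T_h^kV^*_{h+1,k}\le H$, this yields
$$\mathbb T_h^kV^*_{h+1,k}\le\min\{\mathbb T_h^kV,H\}\le Q_h^k\le\mathbb T_h^kV+2\beta_kb_h^k\le\mathbb T_h^kV^{\pi^k}_{h+1,k}+2\beta_k\big(b_h^k+\mathbb P_h^kU_{h+1}^k\big).$$
Maximizing the lower bound over actions gives $V^*_{h,k}\le V_h^k$. Evaluating the upper bound at the greedy action gives $V_h^k\le V^{\pi^k}_{h,k}+2\beta_kU_h^k$.

Finally, $V_h^k\ge V^*_{h,k}\ge0$, so $V_h^k=f_{v,A}$ with $v=w/\beta_k$ and $A=\Lambda^{-1/2}$. Since $\Lambda\succeq I$, the entries of $A$ lie in $[-1,1]$, and $\|w\|_2\le\|w-\bar w\|_\Lambda+\|\bar w\|_2\le2\beta_k$. Thus $V_h^k\in\mathcal V_k$. ∎

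**Proof of Theorem 1.** Let $\Gamma=\sum_{\mathcal E}(\sum_{k\in\mathcal E}\beta_k^2)^{1/2}$, and let $F$ be the number of episodes $k$ for which $G_k$ fails. We use Lemma 2 where it applies and the bound $H$ elsewhere:
$$\text{Dyn-Reg}\le2\sum_k\beta_kU_1^k(s_1^k)+HF+H\cdot\#\{\text{stale episodes}\}.$$
By Lemma 1 and Markov's inequality, $F\le K/W$ with probability at least $1-p/2$. In that case $HF\le K/n\le\Gamma$, since there are at least $K/n$ epochs and each contributes at least 1 to $\Gamma$.

Put $y_{k,h}=b_h^k(s_h^k,a_h^k)\in[0,1]$. Given the history up to $s_1^k$, the sum $\sum_hy_{k,h}\in[0,H]$ has mean $U_1^k(s_1^k)$. Also $\sum_k\beta_k^2\le\Gamma^2$. So by Lemma 3, with probability at least $1-e^{-\iota}\ge1-p/2$,
$$\sum_k\beta_kU_1^k(s_1^k)\le\sum_{k,h}\beta_ky_{k,h}+H\Gamma\sqrt{2\iota}.$$
Adding $\phi_h^k(\phi_h^k)^\top$ to $\Lambda_h^k$ multiplies its determinant by $1+y_{k,h}^2$. Since $t\le2\log(1+t)$ on $[0,1]$,
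$$\sum_{k\in\mathcal E}y_{k,h}^2\le2\log\det\Big(I+\sum_{k\in\mathcal E}\phi_h^k(\phi_h^k)^\top\Big)\le2d\log(1+n)\le2d\iota.\tag{5}$$
Cauchy–Schwarz within each epoch now gives $\sum_{k,h}\beta_ky_{k,h}\le H\Gamma\sqrt{2d\iota}$. The theorem follows because, for $d\ge2$,
$$2H\Gamma\big(\sqrt{2d\iota}+\sqrt{2\iota}\big)+\Gamma\le6H\Gamma\sqrt{d\iota}.\qquad∎$$

### A.2 Known and Unknown Local Variations

**Proof of Theorem 2.** No episode is stale, because $D_{\mathcal E}\sqrt{k-\tau}\le\beta_k/\sqrt d\le\frac34\beta_k$. Moreover,
$$\Big(\sum_{k\in\mathcal E}\beta_k^2\Big)^{1/2}\le\beta\sqrt n+D_{\mathcal E}\,n\sqrt d.$$
Substitute this into Theorem 1 and use $nH=W$. For the whole horizon, $N=\lceil T/W\rceil\le2T/W$ and $\sum_{\mathcal E}D_{\mathcal E}=B_\theta+HB_\mu$. ∎

**Proof of Theorem 3.** The first term of Theorem 1 is at most $6H\sqrt{d\iota}\,N\beta\sqrt n=\tilde O(N\sqrt{d^3H^3W})$. An epoch has at most $n$ stale episodes, and it has none unless $4D_{\mathcal E}\sqrt n/(3\beta)>1$. So the second term is at most
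$$Hn\sum_{\mathcal E}\frac{4D_{\mathcal E}\sqrt n}{3\beta}\le\frac{n^{3/2}}{d}\sum_{\mathcal E}D_{\mathcal E}.$$
The bound for the whole horizon follows as in Theorem 2. ∎

**Proof of Corollaries 1 and 2.** Let $\rho(z)=d^{3/2}HT/\sqrt z$. Over the whole horizon, Theorem 2 gives $\tilde O(\rho(n)+dH^2Bn)$ and Theorem 3 gives $\tilde O(\rho(n)+HBn^{3/2}/d)$. In each case $n=\lceil z\rceil$, and the claimed rate is $\rho(z)$, for the following value of $z$.

| Statement | $z$ | Drift term at $z$ |
|---|---|---|
| Corollary 1 | $d^{1/3}(T/(BH))^{2/3}$ | $dH^2Bz=\rho(z)$ |
| Corollary 2(a) | $(dT/(BH))^{1/2}$ | $HBz^{3/2}/d=\rho(z)/(d^{3/2}H)$ |
| Corollary 2(b) | $d^{5/4}(T/B)^{1/2}$ | $HBz^{3/2}/d=\rho(z)$ |

If $z\ge1$, then $z\le n\le2z$ and the claim follows. If $z<1$, then $\rho(z)>T\ge\text{Dyn-Reg}$. In the situation of Remark 2 we have $n=K<z$, so the drift term is at most $\rho(z)$, while $\rho(K)=\sqrt{d^3H^3T}$. ∎

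## B Proofs in Section 4

**Proof of Theorem 4.** Let $z=\sqrt{dK/(1+B)}$, so that the claimed rate is $\rho(z)$. If $z<1$ or $K<d$, then $z<d$ and $\rho(z)>T$, and there is nothing to prove. Otherwise $1\le z\le\min\{K,M\}$ and $M\le6K$. Choose $n^\dagger\in J$ with $z/2<n^\dagger\le z$.

At the start of each block, once its initial states are chosen, simulate an independent run of Algorithm 1 for every $j\in J$. Then let the learner draw $n$ and receive the corresponding run. This construction does not change the law of Algorithm 2. Let $R_{\mathrm{alg}}$ be the total reward of the selected runs, and let $R^\dagger$ be the total reward of the runs with $j=n^\dagger$. Then
$$\text{Dyn-Reg}=\Big[\sum_kV^*_{1,k}(s_1^k)-R^\dagger\Big]+\big[R^\dagger-R_{\mathrm{alg}}\big]+\Big[R_{\mathrm{alg}}-\sum_kV^{\pi^k}_{1,k}(s_1^k)\Big].$$
Each of the following four statements fails with probability at most $p$.

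1. The runs with $j=n^\dagger$ together have dynamic regret $\tilde O(\rho(z))$. Indeed, they form one run of Algorithm 1 on a fixed partition into at most $K/n^\dagger+L\le3K/n^\dagger$ epochs, each of at most $n^\dagger$ episodes. Theorem 3 bounds its regret by $\tilde O(\rho(n^\dagger))+HBz^{3/2}/d=\tilde O(\rho(z))$.
2. The first bracket exceeds that regret by at most $H\sqrt{2K\log(1/p)}$. This is Lemma 3, since the reward of an episode lies in $[0,H]$ and its conditional mean is the value of the policy played.
3. The third bracket is at most $H\sqrt{2K\log(1/p)}$, for the same reason.
4. The second bracket is $\tilde O(Hd^{1/4}K^{3/4})$. Indeed, Lemma 4, applied to the block rewards divided by $MH$, bounds it by $\tilde O(MH\sqrt L)$, and $ML\le7K$.

Since $\rho(z)\ge d^{5/4}H^2K^{3/4}$, the total is $\tilde O(\rho(z))$. ∎

## C Auxiliary Lemmas

**Lemma 3** (Azuma–Hoeffding). *Let $(\xi_l)$ be a finite martingale difference sequence with $|\xi_l|\le H$, and let $(x_l)$ be bounded and predictable. For all $t,q>0$,*
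$$\Pr\Big(\sum_lx_l\xi_l\ge t\ \text{ and }\ \sum_lx_l^2\le q\Big)\le\exp\Big(-\frac{t^2}{2qH^2}\Big).$$

*Proof.* By Hoeffding's lemma, $e^{\eta x_l\xi_l}$ has conditional mean at most $e^{\eta^2H^2x_l^2/2}$. Hence $\exp(\eta\sum_lx_l\xi_l-\frac12\eta^2H^2\sum_lx_l^2)$ has mean at most one. Apply Markov's inequality with $\eta=t/(qH^2)$. ∎

The last lemma is used only for Theorem 4.

**Lemma 4** (Bubeck & Cesa-Bianchi, 2012, Section 3.2). *Consider $L$ rounds and $\Delta\ge2$ arms with gains in $[0,1]$. The gains of each round may depend on the past, but are chosen before that round's draw. With probability at least $1-p$, the total gain of `EXP3-P`, tuned as in Section 4.1, falls short of that of the best arm by at most*
$$5.15\sqrt{L\Delta\log\Delta}+\sqrt{L\Delta/\log\Delta}\,\log(1/p).$$

When $\gamma$ is capped at 1, this bound exceeds $L$ and holds trivially.
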